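# The Price of a Hard Communication Budget in Ensemble Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with limited bandwidth can send only a few of its $K$ pre-trained models to the clients in each learning round. This paper asks how much bandwidth it needs to compete with the best *ensemble* of cost $B$, with regret $\mathrm{poly}(K)\,T^{1-\Omega(1)}$ over $T$ rounds. For infinitely differentiable convex losses, the answer is always $B$, $2B$, or no multiple of $B$. Budget $B$ suffices exactly for polynomial losses. For every other convex loss, budget $(2-\epsilon)B$ fails. Budget $2B$ suffices whenever the curvature of a smooth loss has no zero of infinite order. For the logistic, exponential and logarithmic losses, it even gives regret polylogarithmic in $T$. For non-affine losses with a kink or a flat point, such as the hinge and Huber losses, no multiple of $B$ suffices. Apart from bounded predictions, nothing is assumed about the models or the data.

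## I. Introduction

In federated learning, a server trains a predictor on data that remain with its clients [1]. When the predictor is an ensemble of pre-trained models, server-to-clients bandwidth limits how many of them can be used at once. FedBoost [2] sends a random subset and meets the budget in expectation. Ghari and Shen [3] required the budget to hold in every round. Their algorithm EFL-FG achieves this by choosing the subset from a feedback graph, and its regret is of order $T^{3/4}$ against the best single model. Faster rates for that benchmark are known [4]–[6].

The purpose of an ensemble, however, is to do better than every single model. The natural benchmark is the best ensemble that fits a given budget. If $m$ models fit, there are about $K^m$ subsets, and trying them one by one is hopeless. The difficulty comes from the budget: without one, loss values alone give regret $\widetilde O(K^{3/2}\sqrt T)$ against all ensembles [7].

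Positive results for this benchmark center on the square loss. There, pairs of models reveal the loss of every ensemble, and regret polynomial in $K$ is attainable [8], [9]; see [10], [11] for recent bounds. For other losses the closest results are negative. Ito et al. [12] proved a lower bound exponential in $m$ for the logarithmic loss, when learner and comparator have the same budget. Bullins, Hazan and Koren [13] showed that missing attributes limit the attainable accuracy for the absolute and hinge losses. Extra sparsity is known to help in offline optimization under a restricted strong convexity condition on the features [14]. Pre-trained models can be almost collinear, so we impose no such condition.

This paper studies the smallest ratio between the server's budget and the comparator's budget that makes the regret polynomial in $K$. We call this ratio the *price* of the loss. We show that no convex loss has a price strictly between one and two, and we determine the price of every smooth convex loss.

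The algorithm splits the loss into a polynomial and a convex remainder. It learns the polynomial for all ensembles at once, and pays for the remainder by averaging two ensembles. The matching lower bound arranges the models along a Reed–Solomon code, so that averaging is useless until almost two whole ensembles fit in the budget.

## II. Problem Statement and Preliminaries

The server holds models $f_1,\dots,f_K$, and sending $f_k$ costs $c_k>0$. An *ensemble* is a probability vector $w\in\mathbb R^K$, which predicts $\sum_k w_kf_k$. Its cost is the total cost of its support. Let $\mathcal W_B\neq\emptyset$ be the set of ensembles of cost at most $B$, and let $m$ be their largest support size.

A sample $(x,y)$ gives each model a *score* $z_k$ in a compact interval $I$. The ensemble incurs the loss $\varphi(\langle w,z\rangle)$, where $\varphi$ is convex. The score is $f_k(x)-y$ in regression and $yf_k(x)$ in classification. In density estimation it is the probability that $f_k$ assigns to the outcome.

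Fix a ratio $\rho\ge1$. In round $t$, the server transmits a set $S_t$ of models of cost at most $\rho B$, together with an ensemble $w_t$ supported in $S_t$. The participating clients $\mathcal C_t$ incur $\ell_t(w_t)$, where
$$
\ell_t(w)=\frac1{|\mathcal C_t|}\sum_{i\in\mathcal C_t}\varphi(\langle w,z_{i,t}\rangle).
$$
They may then return any function of their scores for the models in $S_t$. For a known, strictly monotone $\varphi$, this is the information in the individual losses that clients report in [3]. Our algorithm needs two numbers per client. The regret is
$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\ell_t(w_t)-\min_{w\in\mathcal W_B}\sum_{t=1}^T\ell_t(w).
$$

Following the no-regret criterion of [9], call $\rho$ *sufficient* for $\varphi$ if there are $C,\delta>0$ with the following property. For all $K$, $T$, $B$ and all costs, some server guarantees
$$
\mathcal R_T\le CK^CT^{1-\delta}\tag{1}
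$$
on all data. The *price* of $\varphi$ is the infimum of the sufficient ratios, with $\inf\emptyset=\infty$.

Two classes of losses will matter.

- A loss is *regular* if it is twice continuously differentiable and $\varphi''=\pi\theta$, where $\pi$ is a nonzero polynomial and $\theta$ is continuous and positive on $I$. Every loss with continuous positive curvature is regular.
- A loss is *degenerate* if it is not affine and has a kink or a flat point. A kink is an interior point of non-differentiability. A point $a$ is flat if, on one side of $a$, the loss differs from an affine function by $O(|x-a|^k)$ for every $k$. Every affine piece contains flat points.

## III. Ensemble Federated Learning with Graphs of Ensembles

This section builds a graph whose vertices are ensembles, gives an algorithm for regular losses, and then states the upper and lower bounds. Throughout,
$$
\Lambda=\ln(2KT),\qquad n=\lceil\log_2(2T)\rceil .
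$$

### A. Feedback Graph Generation

The vertex set $\mathcal U$ consists of the ensembles in $\mathcal W_B$ whose weights are multiples of $1/(mT)$. Rounding within the support puts every $w\in\mathcal W_B$ within $\ell_1$-distance $1/T$ of $\mathcal U$. Moreover,
$$
\ln|\mathcal U|\le m\ln\big(K(mT+1)\big)\le H:=2m\Lambda .
$$

Join two vertices when the union of their supports costs at most $\rho B$. Partition $\mathcal U$ into cliques $\mathcal V_1,\dots,\mathcal V_N$. If $\rho=2$, one clique suffices.

For intermediate budgets, suppose that all costs are one, $B=m$, and the server may send $b\in[m,2m]$ models. Enlarge each support to $m$ elements, and group vertices by the $2m-b$ smallest of these elements. This gives $N\le K^{2m-b}$ cliques.

Sending an edge reveals the losses at its two ends. To learn about the rest of the clique, we replace the loss by a polynomial lower bound. Write
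$$
J(a,x)=\tfrac12\varphi(a)+\tfrac12\varphi(x)-\varphi\big(\tfrac{a+x}2\big)
$$
for the gain from averaging two scores. Lemma 4 in the Appendix splits a regular loss as $\varphi=\psi+\chi$, with $\psi$ a polynomial, so that
$$
Q(a,x):=\psi(x)+\chi(a)+\chi'(a)(x-a)
$$
satisfies
$$
\varphi(x)-\tfrac14J(a,x)\le Q(a,x)\le\varphi(x).\tag{2}
$$
The degree $q$ of $\psi$ depends only on $\varphi$. For ensembles $u$ and $v$, define
$$
g_{t,v}(u)=\frac1{|\mathcal C_t|}\sum_{i\in\mathcal C_t}Q\big(\langle v,z_{i,t}\rangle,\langle u,z_{i,t}\rangle\big)-\ell_t(v).\tag{3}
$$

Clients holding the models of $u$ and $v$ can evaluate their terms in (3). As a function of $u$, it belongs to the space $\mathcal F$ of polynomials of degree at most $q$ on the simplex. This space has dimension at most $D:=K^q$, whatever the value of $m$.

### B. Ensemble Federated Learning

Algorithm 1 selects a probe $u$ and a function $\kappa$. For every $f\in\mathcal F$, the product $\kappa(u')f(u)$ is an unbiased estimate of $f(u')$, except on a set of vertices of negligible weight.

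---

**Algorithm 1: Probe Selection**

**Input:** a clique $\mathcal V$ and a positive distribution $P$ on it.

1. Set $V_1=\mathcal V$. For $l=1,\dots,n$, set $V_{l+1}=\emptyset$ if $V_l=\emptyset$. Otherwise:
   - Let $\nu=P(\cdot\mid V_l)$. Let the coordinates of $e:V_l\to\mathbb R^d$ be a basis of $\mathcal F$ restricted to $V_l$.
   - Among distributions $\lambda$ with $\nu/2\le\lambda\le3\nu/2$, maximize $\det M$, where $M=\sum_u\lambda(u)e(u)e(u)^\top$.
   - Set $V_{l+1}=\{u\in V_l:\lambda(u)=3\nu(u)/2\}$.
2. Set $\mathcal V^\circ=\mathcal V\setminus V_{n+1}$ and draw $l$ uniformly from $\{1,\dots,n\}$. If $V_l=\emptyset$, return $\mathcal V^\circ$, any $u\in\mathcal V$, and $\kappa=0$.
3. Using the objects of level $l$, let $\zeta(u)=e(u)^\top M^{-1}e(u)$ and $\omega=(1+\zeta/d)/2$. Draw $u$ with probability $\lambda(u)\omega(u)$. Return $\mathcal V^\circ$, $u$, and
$$
\kappa(u')=\begin{cases}n\,e(u')^\top M^{-1}e(u)/\omega(u),&u'\in V_l\setminus V_{l+1},\\0,&\text{otherwise.}\end{cases}
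$$

---

The server runs exponential weights on $\mathcal U$. In half of the rounds it probes. In the other half it averages two ensembles, which earns back the error in (2).

---

**Algorithm 2: Ensemble Federated Learning with Polynomial Surrogates**

**Input:** learning rate $\eta$ and exploration rate $\xi$. Let $P_1$ be uniform on $\mathcal U$.

For $t=1,\dots,T$:

1. Draw a clique $\mathcal V_j$ with probability $p_{j,t}=(1-\xi)P_t(\mathcal V_j)+\xi/N$. Draw $v\sim P_t(\cdot\mid\mathcal V_j)$ and toss a fair coin.
2. On heads, independently draw $u\sim P_t(\cdot\mid\mathcal V_j)$. Send the models of $u$ and $v$, use $w_t=(u+v)/2$, and set $\hat\ell_t=0$.
3. On tails, independently obtain $(\mathcal V_j^\circ,u,\kappa)$ from Algorithm 1 applied to $P_t(\cdot\mid\mathcal V_j)$. Send the models of $u$ and $v$, and use $w_t=v$. Collect $\ell_t(v)$ and $g_{t,v}(u)$, and set
$$
\hat\ell_t(u')=\frac{2\cdot\mathbf 1\{u'\in\mathcal V_j^\circ\}}{p_{j,t}}\Big(\ell_t(v)+\kappa(u')g_{t,v}(u)\Big).
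$$
4. Update $P_{t+1}(u')\propto P_t(u')\exp(-\eta\hat\ell_t(u'))$.

---

Since $u$ and $v$ lie in one clique, the budget holds in every round.

**Comparison with online learning.** Saad and Blanchard [6] play the midpoint of two sampled experts and center their loss estimates at one of them. We borrow both devices. With ensembles as experts, their bound grows with the number of ensembles. Here the gain from averaging also pays for the bias of a low-dimensional surrogate, which replaces that number by $K^q$. Polynomial expansions of a loss were used for estimation in [15], with a random number of queries. Algorithm 1 combines optimal design [16], leverage sampling [17], and a peeling step in the spirit of outlier removal [18].

### C. Regret Analysis

We work under the following conditions.

**(a1)** The loss $\varphi$ is convex and Lipschitz on $I$.

**(a2)** The loss is scaled to take values in $[0,1]$.

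**(a3)** The client sets and scores are arbitrary, but fixed before learning starts.

**Theorem 1.** *Under (a1)–(a3):*

1. *If $\varphi$ is a polynomial, then $\rho=1$ is sufficient. Otherwise, no $\rho<2$ is sufficient.*
2. *If $\varphi$ is regular, then $\rho=2$ is sufficient.*
3. *If $\varphi$ is degenerate, then no finite $\rho$ is sufficient.*

*In particular, for $\varphi\in C^\infty(I)$,*
$$
\operatorname{price}(\varphi)=
\begin{cases}
1,&\varphi\text{ is a polynomial},\\
2,&\varphi\text{ is not a polynomial and }\varphi''\text{ has no zero of infinite order},\\
\infty,&\text{otherwise.}
\end{cases}
$$

Theorem 1 rests on the following quantitative bounds.

**Theorem 2.** *Under (a1)–(a3), the following hold for suitable $\eta$ and $\xi$. The constants depend only on $\varphi$.*

1. *If $\varphi$ is regular, Algorithm 2 has $\mathcal R_T=O\big(\sqrt{NK^qm\Lambda^3T}\big)$.*
2. *If $\varphi''$ is continuous and positive and $\rho=2$, it has $\mathcal R_T=O(K^qm\Lambda^3)$.*
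3. *If $\varphi$ is $\alpha$-strongly convex and $\varphi'$ is $\beta$-Lipschitz, a variant with $\rho=\lceil4\beta/\alpha\rceil+1$ has $\mathcal R_T=O(K^2m\Lambda^3)$.*

**Theorem 3.** *Assume (a1)–(a3). Let all costs be one, let $B=m\ge2$, and let the server send at most $b\ge m$ models per round. There are $c>0$ and $K_0$, depending only on $\varphi,m,b$, such that the following holds for all $K\ge K_0$ and all $T$. For every server, some data with one client per round give*

1. *$\mathcal R_T\ge c\min\{T,K^{(2m-b-1)/2}\}$, if $\varphi$ is not a polynomial and $b<2m$;*
2. *$\mathcal R_T\ge c\min\{T,K^m\}$, if $\varphi$ is degenerate.*

*Proof.* All three theorems are proved in the Appendix. ∎

These bounds also describe the transition between the ratios one and two. Take a regular non-polynomial loss and fix $m\le b\le2m$. Up to constants and logarithms, the number of rounds needed to bring the average regret below a small constant lies between
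$$
K^{(2m-b-1)/2}\quad\text{and}\quad K^{2m-b+q}.
$$
The exponent thus grows linearly with the shortfall $2m-b$.

The price is caused entirely by enforcing the budget in every round. Suppose that it need only hold in expectation, as in FedBoost, and let $\rho>1$. Discard the models that cost more than $B$. Play a draw from exponential weights on $\mathcal U$, and with probability $\xi=\min\{1,(\rho-1)/K\}$ send all models. This is label-efficient prediction [19]. Its estimates have second moment at most $1/\xi$, so inequality (4) below gives regret $O(\sqrt{HT/\xi})$ for every loss. Under an expected budget, all losses have price one.

## IV. Examples

Table I applies Theorem 1 to standard losses. For piecewise losses, a breakpoint is assumed to lie in the interior of $I$.

**Table I. The price of a hard budget.**

| Loss | Price |
|---|---|
| Square loss, or any convex polynomial | $1$ |
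| Logistic, exponential, log-cosh | $2$ |
| Logarithmic, with probabilities bounded away from zero | $2$ |
| Absolute, hinge, pinball | $\infty$ |
| Huber, squared hinge | $\infty$ |

The degree $q$ can be small. Consider the logistic loss on $[-1,1]$, before scaling. Its curvature is $\frac14(1-\tanh^2(x/2))\ge\frac3{16}$. Choosing $\psi''=\frac14-\frac{x^2}{16}$ gives $0\le\chi''\le\frac1{96}$. Hence
$$
0\le\varphi(x)-Q(a,x)\le\frac{(x-a)^2}{192}\le\frac{3(x-a)^2}{512}\le\frac14J(a,x).
$$
So $q=4$, and budget $2B$ gives regret $O(K^4m\Lambda^3)$. With budget $1.99B$, Theorem 3 gives instances on which the regret stays linear for $K^{\Omega(m)}$ rounds.

## V. Conclusion

This paper determined the bandwidth needed to learn the best affordable ensemble in polynomially many rounds. Polynomial losses need no extra bandwidth. Every other convex loss needs at least twice the comparator's budget. For smooth losses, either twice is enough or no constant multiple is.

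The results concern communication and learning rounds, not computation. Algorithm 2 enumerates $\mathcal U$, and the closely related sparse regression problem is computationally hard even for the square loss [9]. The lower bounds apply to servers that form convex combinations, as in [3], and their constants decay quickly with $m$.

Two questions remain open. One is the factor of two between the exponents in Section III-C. The other is the exact price of nonsmooth losses that are neither regular nor degenerate, such as $|x|^3$.

## Appendix

### A. Proof of Theorem 2

We first construct the surrogate and analyze the probe.

**Lemma 4.** *If $\varphi$ is regular, there is a polynomial $\psi$ for which (2) holds. Moreover, $|Q(a,x)-\varphi(a)|\le G|x-a|$ for a constant $G$ depending only on $\varphi$.*

*Proof.* Put $h=x-a$. Taylor's formula gives
$$
\varphi(x)-Q(a,x)=h^2\int_0^1(1-\tau)\chi''(a+\tau h)\,d\tau
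$$
and
$$
J(a,x)=\frac{h^2}2\int_0^1\min\{\tau,1-\tau\}\,\varphi''(a+\tau h)\,d\tau .
$$

On the finite-dimensional space of polynomials of degree at most $\deg\pi$, the norms $\int_0^1|p|$ and $\int_0^1\min\{\tau,1-\tau\}|p|$ are equivalent. Apply this to $p(\tau)=\pi(a+\tau h)\ge0$. Since $\theta$ lies between two positive constants, there is $C_1\ge1$ with
$$
h^2\int_0^1\varphi''(a+\tau h)\,d\tau\le C_1J(a,x)\qquad\text{for all }a,x\in I.
$$

By the Weierstrass theorem, some polynomial $\tilde\theta$ satisfies $(1-\frac1{4C_1})\theta\le\tilde\theta\le\theta$ on $I$. Choose $\psi$ with $\psi''=\pi\tilde\theta$. Then $0\le\chi''\le\varphi''/(4C_1)$, which proves (2). Finally, $Q(a,a)=\varphi(a)$, and $\partial_xQ=\psi'(x)+\chi'(a)$ is bounded. ∎

**Lemma 5.** *Algorithm 1 satisfies $P(\mathcal V\setminus\mathcal V^\circ)\le1/T$ and $|\kappa|\le2nD$. For every $f\in\mathcal F$,*
$$
\mathbb E[\kappa(u')f(u)]=f(u')\quad\text{for }u'\in\mathcal V^\circ,
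$$
*and*
$$
\mathbb E\sum_{u'}P(u')\kappa(u')^2f(u)^2\le6n^2D\sum_{u'}P(u')f(u')^2 .
$$

*Proof.* Fix a nonempty level $l$. Since $\sum\lambda\zeta=d$, the weights $\lambda\omega$ form a distribution. The nonnegative measure $\lambda-\nu/2$ has mass $1/2$ and equals $\nu$ on $V_{l+1}$. Hence $\nu(V_{l+1})\le1/2$, and so $P(V_{n+1})\le2^{-n}\le1/T$.

Let $u'\in V_l\setminus V_{l+1}$. A small mass can be moved to $u'$ from any $u$ with $\lambda(u)>\nu(u)/2$. The partial derivative of $\ln\det M$ with respect to $\lambda(u)$ is $\zeta(u)$, so optimality gives $\zeta(u')\le\zeta(u)$. Averaging with weights $2\lambda-\nu$ gives $\zeta(u')\le2d$. By Cauchy–Schwarz and $\omega\ge\sqrt{\zeta/d}$,
$$
|\kappa(u')|\le n\sqrt{2d\,\zeta(u)}/\omega(u)\le\sqrt2\,nd .
$$

On $V_l$, write $f=e^\top y$ with $y\in\mathbb R^d$. Then
$$
\sum_u\lambda(u)\,e(u')^\top M^{-1}e(u)f(u)=e(u')^\top y=f(u').
$$
Each point of $\mathcal V^\circ$ belongs to exactly one set $V_l\setminus V_{l+1}$, and that level is drawn with probability $1/n$. This proves unbiasedness.

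Since $\nu\le2\lambda$, we have $\sum_{u'}\nu(u')(e(u')^\top M^{-1}e(u))^2\le2\zeta(u)$. Level $l$ therefore contributes at most
$$
nP(V_l)\sum_u\lambda(u)\frac{2\zeta(u)}{\omega(u)}f(u)^2\le6nd\sum_{u\in V_l}P(u)f(u)^2
$$
to the second moment. Here we used $\zeta/\omega\le2d$ and $\lambda\le3\nu/2$. Summing over the levels completes the proof. ∎

We use the standard inequality for exponential weights, which follows from $e^{-x}\le1-x+x^2$ for $x\ge-1$. Suppose that numbers $s_t$ satisfy $\eta(\hat\ell_t-s_t)\ge-1$ everywhere. Then, for every $u^*\in\mathcal U$,
$$
\sum_t\big(\langle P_t,\hat\ell_t\rangle-\hat\ell_t(u^*)\big)\le\frac H\eta+\eta\sum_t\big\langle P_t,(\hat\ell_t-s_t)^2\big\rangle.\tag{4}
$$
Let $u^*$ be the best vertex. By (a1), its total loss is within $O(1)$ of the minimum over $\mathcal W_B$.

Let $\mathbb E_t$ denote expectation given the earlier rounds, and define
$$
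\Gamma_t=\sum_jP_t(\mathcal V_j)\,\mathbb E_{u,v}\Big[\tfrac12\ell_t(u)+\tfrac12\ell_t(v)-\ell_t\big(\tfrac{u+v}2\big)\Big]\ge0 .
$$
In the $j$-th term, $u$ and $v$ are independent draws from $P_t(\cdot\mid\mathcal V_j)$. The server averages with probability $1/2$, so
$$
\mathbb E_t\ell_t(w_t)\le\langle P_t,\ell_t\rangle-\tfrac12\Gamma_t+\xi .
$$

For $u'\in\mathcal V_j$, Lemma 5, the upper bound in (2), and $\ell_t\ge0$ give
$$
\mathbb E_t\hat\ell_t(u')=\mathbf 1\{u'\in\mathcal V_j^\circ\}\,\mathbb E_v\big[\ell_t(v)+g_{t,v}(u')\big]\le\ell_t(u').
$$
The bracket is at most one, and the omitted vertices have total mass at most $1/T$. The lower bound in (2) thus yields
$$
\mathbb E_t\langle P_t,\hat\ell_t\rangle\ge\langle P_t,\ell_t\rangle-\tfrac14\Gamma_t-\tfrac1T .
$$
Combining the last three displays,
$$
\mathbb E_t\ell_t(w_t)-\ell_t(u^*)\le\mathbb E_t\big[\langle P_t,\hat\ell_t\rangle-\hat\ell_t(u^*)\big]-\tfrac14\Gamma_t+\xi+\tfrac1T.\tag{5}
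$$

**Part 1.** By Lemma 4, $|g_{t,v}|=O(1)$. For $\xi\le1/2$ we have $P_t(\mathcal V_j)/p_{j,t}\le2$. Lemma 5 then gives, for some $W=O(Nn^2D)$,
$$
|\hat\ell_t|\le W/\xi,\qquad
\mathbb E_t\langle P_t,\hat\ell_t^2\rangle\le O(n^2D)\sum_j\frac{P_t(\mathcal V_j)}{p_{j,t}}\le W.
$$
Take $\eta=\sqrt{H/(WT)}$, $\xi=\eta W$ and $s_t=0$. If $\xi\le1/2$, then (4) and (5) give $\mathcal R_T\le3\sqrt{WHT}+O(1)$. Otherwise $T<2\sqrt{WHT}$, and any choice of parameters satisfies the claim.

**Part 2.** Take $N=1$ and $\xi=0$. Let $s_t=2\ell_t(v)$ on tails and $s_t=0$ on heads. Then $|\hat\ell_t-s_t|=O(nD)$.

With $\alpha=\min\varphi''$, we have $J(a,x)\ge\alpha(x-a)^2/8$. Lemma 4 and Jensen's inequality over the clients give $\mathbb E_{u,v}\,g_{t,v}(u)^2\le8G^2\Gamma_t/\alpha$. By Lemma 5,
$$
\mathbb E_t\big\langle P_t,(\hat\ell_t-s_t)^2\big\rangle
\le12n^2D\,\mathbb E_{u,v}\,g_{t,v}(u)^2+\frac2T
=O(n^2D)\,\Gamma_t+\frac2T .
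$$
Choose $\eta=c/(n^2D)$ with $c$ small enough. Then (4) applies, and the term $-\Gamma_t/4$ in (5) absorbs the variance. Hence $\mathcal R_T\le H/\eta+O(1)=O(K^qm\Lambda^3)$.

**Part 3.** Take $N=1$ and $\xi=0$. Let $v$ be the mean of $k=\lceil4\beta/\alpha\rceil$ independent draws from $P_t$, and use $w_t=v$ on both coin outcomes. The models of $v$ and $u$ cost at most $(k+1)B$. Use the quadratic surrogate
$$
Q(a,x)=\varphi(a)+\varphi'(a)(x-a)+\tfrac\alpha2(x-a)^2\le\varphi(x).
$$

Fix a client with scores $z$. Let $a=\langle v,z\rangle$, and let $x=\langle u,z\rangle$ for an independent $u\sim P_t$. If $x$ has mean $\mu$ and variance $\sigma^2$, then
$$
\mathbb E[\varphi'(a)(x-a)]=-\mathbb E[(\varphi'(a)-\varphi'(\mu))(a-\mu)]\ge-\beta\sigma^2/k .
$$
Since $\sigma^2\le\mathbb E(x-a)^2$, it follows that $\mathbb E[Q(a,x)-\varphi(a)]\ge\frac\alpha4\mathbb E(x-a)^2$.

Thus (5) holds with $\Gamma_t$ redefined as the client average of $\alpha\,\mathbb E(x-a)^2$. Again $\mathbb E_{u,v}\,g_{t,v}(u)^2=O(\Gamma_t)$, so the argument of Part 2 applies with $q=2$. ∎

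### B. Proof of Theorem 3

Both parts hide a good ensemble that cannot be noticed until all its models are sent together. Related indistinguishability arguments appear in [12], [13]. The additional task here is to ensure that the server gains too little from its larger budget.

**Lemma 6.** *Let $\mathcal A$ be a family of $m$-sets of models. Let $\mu_0$ and $(\mu_A)_{A\in\mathcal A}$ be distributions of scores. Suppose that, for some $L$ and $\epsilon>0$:*

1. *$\mu_A$ and $\mu_0$ have the same marginal on every set that does not contain $A$;*
2. *under $\mu_0$, every ensemble of at most $b$ models has expected loss at least $L+\epsilon$;*
3. *under $\mu_A$, the uniform ensemble on $A$ has expected loss at most $L$.*

*Then every server has $\mathcal R_T\ge\epsilon T_0/2$ on some data, where $T_0=\min\{T,\lfloor\epsilon2^{-b-1}|\mathcal A|\rfloor\}$.*

*Proof.* Draw $A$ uniformly from $\mathcal A$. Draw the scores independently from $\mu_A$ for $T_0$ rounds. Afterwards, give all models the same score.

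Until the server first chooses $S_t\supseteq A$, its observations have the same law as under $\mu_0$. Under $\mu_0$ they are independent of $A$, and each $S_t$ contains at most $2^b$ members of $\mathcal A$. So such a choice occurs by round $T_0$ with probability at most $T_02^b/|\mathcal A|\le\epsilon/2$.

Whenever $S_t\not\supseteq A$, the server's conditional expected loss is at least $L+\epsilon$. As losses lie in $[0,1]$, its expected loss in each of the first $T_0$ rounds is at least $L+\epsilon/2$. Compare with the uniform ensemble on $A$, and fix a realization of the data whose regret is at least the average. ∎

Given distinct $x_0,x_1\in I$, let $\nu_0$ make all scores independent and uniform on $\{x_0,x_1\}$. Let $\nu_A$ be $\nu_0$ conditioned on a prescribed parity of the number of scores in $A$ that equal $x_1$. These *parity laws* satisfy condition 1.

#### Part 1: non-polynomial losses

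Put $s=\lceil(2m-b)/2\rceil$, so that $2s-1\le2m-b\le m$. All constants below depend only on $\varphi$, $m$ and $b$.

**The models.** Choose a prime $P$ so large that
$$
P_0:=\lfloor P/(sm^s)\rfloor\ge P^{1-1/(4s)}.
$$
By the Gilbert–Varshamov bound [21], there is $\gamma>0$ with the following property. For all large $r$, some subspace of $\mathbb F_P^r$ has codimension at most $r/(4s)$, and each of its nonzero vectors has at least $\gamma r$ nonzero coordinates.

One coset of this subspace contains a set $X\subseteq\{0,\dots,P_0-1\}^r$ with $|X|\ge P^{r(1-1/(2s))}$. Consider the polynomials with integer vector coefficients
$$
p(j)=a_0+a_1j+\dots+a_{s-1}j^{s-1},\qquad a_0,\dots,a_{s-1}\in X .
$$
For $j=1,\dots,m$, let *group* $j$ contain one model $(j,x)$ for each distinct value $x=p(j)$.

These values lie in $\{0,\dots,P-1\}^r$, so there are at most $mP^r$ models. The values in one group lie in one coset. Hence any two of them differ in at least $\gamma r$ coordinates.

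Let $\mathcal A$ consist of the sets $A_p=\{(j,p(j)):1\le j\le m\}$. They are distinct because $s\le m$, so
$$
|\mathcal A|=|X|^s\ge P^{r(s-1/2)}.\tag{6}
$$

**Test rounds.** Since $\varphi$ is not affine, it lies strictly below its chord somewhere. Subtract from $\varphi$ its chord and $\alpha(x-\min I)(x-\max I)$. For small $\alpha>0$, the result vanishes at both endpoints and is negative somewhere, so it has an interior minimizer $a$. Therefore, for some $h_0>0$,
$$
\tfrac12\varphi(a+h)+\tfrac12\varphi(a-h)\ge\varphi(a)+\alpha h^2\qquad(|h|\le h_0).\tag{7}
$$

For $k\in\{0,1,2\}$, let $R_k\subseteq\mathbb R^m$ be the space of evaluations at $1,\dots,m$ of real polynomials of degree at most $k(s-1)$. These are real Reed–Solomon codes. Let $\Pi_k$ be the orthogonal projection onto $R_k^\perp$.

In a test round, draw $k\in\{0,1,2\}$, $i\in\{1,\dots,r\}$, $l\in\{1,\dots,m\}$ and one sign, uniformly and independently. Assign the scores
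$$
z_{(j,x)}=a\pm h_0P^{-2}(\Pi_k)_{lj}\,x_i^k,
$$
where $0^0=1$. These lie within $h_0$ of $a$. For an ensemble $w$, define
$$
M_{k,i}(j)=\sum_xw_{(j,x)}x_i^k,\qquad
\tau_i^2=\sum_{k=0}^2\|\Pi_kM_{k,i}\|_2^2,\qquad
\tau(w)^2=\frac1r\sum_{i=1}^r\tau_i^2 .
$$

The score of $w$ is $a\pm h_0P^{-2}(\Pi_kM_{k,i})_l$. By (7), its expected test loss is at least $\varphi(a)+c_1\tau(w)^2$ for a constant $c_1>0$.

For the uniform ensemble on $A_p$, we have $M_{k,i}(j)=p(j)_i^k/m$, so $M_{k,i}\in R_k$. Its test loss is exactly $\varphi(a)$.

The next lemma says that an ensemble which nearly passes the tests cannot use its spare budget. It relies on the fact that multiplying two Reed–Solomon codewords doubles the degree, as in the secure multiplication protocol of [20].

**Lemma 7.** *If $w$ uses at most $b$ models, then it is within $\ell_1$-distance $O(\tau(w))$ of a uniform ensemble with one model from each group. The constant does not depend on $r$.*

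*Proof.* Write $\tau=\tau(w)$. We may assume $\tau\le1/(2m)$, since all distances are at most two.

The vector $M_0=M_{0,i}$ of group weights is within $\tau$ of the constant vector $1/m$. So every group has weight at least $1/(2m)$. As $w$ uses at most $b$ models, at least $2m-b\ge2s-1$ groups contain exactly one model of its support.

Define
$$
Y_i(j)=M_0(j)M_{2,i}(j)-M_{1,i}(j)^2
=\sum_{\{x,x'\}}w_{(j,x)}w_{(j,x')}(x_i-x_i')^2,
$$
where the sum is over unordered pairs in group $j$. This vanishes on those $2s-1$ groups.

All moments are bounded by $P^2$. Replacing each $M_{k,i}$ by its projection onto $R_k$ therefore changes $Y_i$ by $O(\tau_i)$. The result is the evaluation of a polynomial of degree at most $2s-2$, which is $O(\tau_i)$ at $2s-1$ of the nodes. By Lagrange interpolation, $Y_i(j)=O(\tau_i)$ for every $j$.

Now average over $i$. Distinct values in a group differ in at least $\gamma r$ coordinates, so
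$$
\gamma\sum_{\{x,x'\}}w_{(j,x)}w_{(j,x')}\le\frac1r\sum_iY_i(j)=O(\tau).
$$
If $w_j^{\max}$ is the largest weight in group $j$, then
$$
2\sum_{\{x,x'\}}w_{(j,x)}w_{(j,x')}
=M_0(j)^2-\sum_xw_{(j,x)}^2
\ge M_0(j)\big(M_0(j)-w_j^{\max}\big).
$$
Thus one model carries all but $O(\tau)$ of the weight of each group, and that weight is $1/m+O(\tau)$. ∎

**Signal rounds.** There are $x_0,x_1\in I$ with
$$
\Delta:=2^{-m}\left|\sum_{k=0}^m(-1)^k\binom mk\varphi\Big(x_0+\frac km(x_1-x_0)\Big)\right|>0 .
$$
Otherwise, every mollification of $\varphi$ would have zero $m$-th derivative. The continuous function $\varphi$ would then be a polynomial of degree less than $m$.

Use the parity laws on $\{x_0,x_1\}$. Under $\nu_0$, all uniform ensembles of $m$ models have the same expected loss $L_0$. The density of $\nu_A$ relative to $\nu_0$ is $1\pm(-1)^k$, where $k$ counts the scores in $A$ equal to $x_1$. For the appropriate parity, the uniform ensemble on $A$ thus has expected loss $L_0-\Delta$ under $\nu_A$.

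By Lemma 7 and (a1), every ensemble $w$ of at most $b$ models has expected loss at least $L_0-C_2\tau(w)$ under $\nu_0$.

**Combining the rounds.** Let $\mu_0$ and $\mu_A$ use $\nu_0$ and $\nu_A$, respectively, with probability $\beta\le1/2$. Otherwise both use a test round. Condition 1 of Lemma 6 holds, and condition 3 holds with
$$
L=(1-\beta)\varphi(a)+\beta(L_0-\Delta).
$$
Under $\mu_0$, an ensemble $w$ of at most $b$ models has expected loss at least
$$
L+\beta\Delta+\frac{c_1}2\tau(w)^2-\beta C_2\tau(w)
\ge L+\beta\Delta-\frac{\beta^2C_2^2}{2c_1}.
$$
Take $\beta=\min\{1/2,\,c_1\Delta/C_2^2\}$. Then condition 2 holds with $\epsilon=\beta\Delta/2$, which does not depend on $r$.

Given a large $K$, take the largest $r$ with $mP^r\le K$. Add exact copies of an existing model until there are $K$ models. A server using copies can be simulated by one using the original, so the lower bound is preserved. By (6), $|\mathcal A|=\Omega(K^{s-1/2})$. Since $s-1/2\ge(2m-b-1)/2$, Lemma 6 proves Part 1.

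#### Part 2: degenerate losses

Put $\vartheta=1-1/m$. We claim that there are $x_0,x_1\in I$ and a supporting line $\varphi_0$ of $\varphi$ at $x_0$ such that
$$
E(t):=(\varphi-\varphi_0)\big(x_0+t(x_1-x_0)\big)
\quad\text{satisfies}\quad E(\vartheta)<2^{-b}E(1).\tag{8}
$$
After reflecting $I$ if necessary, there are three cases.

- *There is a kink at $a$.* Take $x_0=a-\vartheta h$ and $x_1=a+(1-\vartheta)h$. As $h\downarrow0$, we have $E(\vartheta)=o(h)$, while $E(1)\ge(1-\vartheta)h\,(\varphi'_+(a)-\varphi'_-(a))$.
- *There is an affine piece.* A maximal such piece has a right endpoint $a$ interior to $I$. For small $h$, the same choice gives $E(\vartheta)=0<E(1)$.
- *There is no affine piece, and $a$ is flat on the right.* Let $\varphi_0$ be the right tangent at $a$, and put $F(h)=(\varphi-\varphi_0)(a+h)>0$. Suppose that $F(\vartheta h)\ge2^{-b}F(h)$ for all small $h$. Then $F(\vartheta^kh)\ge2^{-bk}F(h)$ for all $k$, which contradicts flatness. So $x_0=a$ and some $x_1=a+h$ satisfy (8).

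Let $\mathcal A$ contain all $m$-sets. Use the parity laws on $\{x_0,x_1\}$, with the parity that forbids all scores in $A$ from equaling $x_1$. Since $m\ge2$, every score has mean $(x_0+x_1)/2$ under all these laws. So $\varphi_0$ contributes the same amount $L_0$ to every expected loss.

The function $E$ is nonnegative and nondecreasing on $[0,1]$. Under $\nu_A$, the uniform ensemble on $A$ therefore has expected loss at most $L_0+E(\vartheta)$.

Under $\nu_0$, any $b$ scores all equal $x_1$ with probability $2^{-b}$. Every ensemble available to the server thus has expected loss at least $L_0+2^{-b}E(1)$.

Lemma 6 applies with $\epsilon=2^{-b}E(1)-E(\vartheta)$ and $|\mathcal A|=\binom Km$, which proves Part 2. ∎

### C. Proof of Theorem 1

Suppose that $\varphi$ is a polynomial of degree $q$. Then $\ell_t$ is a linear function of at most $K^q$ monomials of the weights. For a finite action set $\mathcal U$ and bounded linear losses in dimension $D$, the bandit algorithm of [22] has expected regret $O(\sqrt{DT\ln|\mathcal U|})$. It observes only the loss of the action played. Hence $\rho=1$ is sufficient.

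For regular losses, Part 1 of Theorem 2 with $N=1$ shows that $\rho=2$ is sufficient, because $m\le K$.

Now suppose that (1) holds for a ratio $\rho$, and take unit costs with $b=\lfloor\rho m\rfloor$. If $\varphi$ is not a polynomial and $\rho<2$, put $e_m=(2m-b-1)/2$. If $\varphi$ is degenerate, put $e_m=m$. In both cases $e_m\to\infty$, so fix $m\ge2$ with $\delta e_m>C$. At $T=\lfloor K^{e_m}\rfloor$, Theorem 3 and (1) give $cT^\delta\le CK^C$. This is false for large $K$, which proves the negative statements.

Finally, let $\varphi\in C^\infty(I)$ be non-polynomial. If $\varphi''$ has a zero of infinite order, Taylor's theorem shows that this point is flat, so $\varphi$ is degenerate. Otherwise the zeros of $\varphi''$ are isolated, and hence finite in number. Let $\pi$ be a polynomial with exactly these zeros and orders. Then $\varphi''/\pi$ extends continuously to $I$ without zeros, and it is positive for a suitable sign of $\pi$. So $\varphi$ is regular. ∎
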